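# How Informative Can a Smooth Proxy Be? An Integral Test for Causal Discovery with Unobserved Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal causal discovery tests $X\perp\!\!\!\perp Y\mid U$ when only a proxy $W$ of $U$ is recorded. To handle continuous variables, Liu et al. (2024) assume that the law of the proxy is Lipschitz in $U$ in total variation. We determine what this assumption costs.

In our model, $U$ has dimension $d$ and $X$ has dimension $k$, with $k=0$ for binary $X$. Their joint density is bounded above and below on a cube, the law of $Y$ is Lipschitz in $(X,U)$, and $W\perp\!\!\!\perp (X,Y)\mid U$. Put $\tau=2+(d+k)/2$. For every Lipschitz proxy, even one with a known mechanism, the sample size $N(\epsilon)$ needed to detect all effects of size $\epsilon$ satisfies
$$\int_0 \frac{d\epsilon}{\epsilon^{\tau+2}N(\epsilon)}<\infty .$$
Conversely, when $d\le k+4$, every non-increasing $N$ with this property is achieved by a binning test and an additive-noise proxy with a known mechanism. In that range, observing $U$ itself requires order $\epsilon^{-\tau}$ samples. Under Hellinger smoothness of order $q$, the same criterion holds with the extra factor $\epsilon^{-1}$ replaced by $\epsilon^{-\min(q,d+2)}$.

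## 1 Introduction

An association between a treatment $X$ and an outcome $Y$ may come from a direct effect, or from an unobserved confounder or mediator $U$. Proximal methods try to tell these apart using a noisy record $W$ of $U$ (Kuroki & Pearl, 2014; Miao et al., 2018).

Liu et al. (2024) extend this approach to continuous variables by discretization. Their analysis assumes that the conditional laws of $Y$ and $W$ are Lipschitz in $U$ in total variation (TV), so that little changes inside a small bin.

The assumption has a second consequence. A proxy whose law barely changes inside a bin says little about where in the bin $U$ lies, and a small effect can hide at that scale. This raises the question of *how much power is possible under the assumption, with the best test and the best admissible proxy*.

**Example 1.1.** Let $U\in[0,1]$ and let $X$ be binary, in the model of Section 3. If $U$ is observed, detecting effects of size $\epsilon$ takes order $\epsilon^{-5/2}$ samples. Now take $W=U+E$, where
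$$E=3J+2^{-J}E_0,\qquad \Pr(J=j)\propto 2^{-j}j^{-2}\quad (j\ge1),$$
and $E_0$ is independent of $J$ with a smooth symmetric density supported on $[0,1]$. This proxy is TV-Lipschitz. It is occasionally very precise, and its value reveals when. With it, $O(\epsilon^{-7/2}\log^2(1/\epsilon))$ samples suffice. No TV-Lipschitz proxy, on any sample space, achieves $O(\epsilon^{-7/2}\log(1/\epsilon))$.

We answer the question by measuring the information that a proxy carries at each dyadic scale of $U$. Smoothness gives all scales one shared budget, and suitable proxies can spend that budget in any way. Our contributions, for the model of Section 3, are as follows.

1. We prove a lower bound for every proxy and every test, in all dimensions (Theorems 4.1 and 4.4). It holds even when the null distribution and the proxy mechanism are known.
2. For $d\le k+4$ and known mechanisms, we characterize the sample complexities that smooth proxies can achieve, with no logarithmic gap (Theorem 4.8).
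3. In the same setting, we find a phase transition. Smoothness of order $q$ costs a factor $\epsilon^{-q}$ up to $q=d+2$, and the exponent stays at $d+2$ beyond it. TV smoothness is the case $q=1$.

## 2 Related works

**Proximal causal discovery.** Miao et al. (2018) test a linear relation between probability tables. Liu et al. (2024) discretize continuous variables to apply this test, and Wu et al. (2025) test the corresponding integral equation directly. The power results of the last two papers concern alternatives that violate this observable equation. Vollmer et al. (2026) study identification from one proxy with a complete error mechanism. We measure separation by the latent effect itself and ask for uniform power. To our knowledge, no earlier bound for this problem covers all smooth proxies.

**Conditional independence testing with discretization.** For finitely valued $X,Y$ and an observed scalar conditioning variable, Neykov et al. (2021) obtain the separation rate $n^{-2/5}$ in TV under Lipschitz assumptions. Kim et al. (2022) use the generalized Hellinger scale of smoothness that we adopt. We apply that scale to the proxy of an unobserved conditioning variable.

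**Testing through a noisy channel.** Butucea (2007) gives goodness-of-fit rates for a fixed additive noise. Our lower bound uses the mixture method (Ingster & Suslina, 2003). It also borrows the idea of Acharya et al. (2020) of placing the perturbation in the least informative eigenspace of the channel, which yields a trace bound. We keep that perturbation bounded by a Gaussian slab argument in the style of Gluskin (1989). Our proxy for large $q$ is a form of randomized response (Duchi et al., 2018), and satisfies the log-Lipschitz condition of Andrés et al. (2013). The new ingredients are the budget across scales and the resulting exact criterion.

## 3 Preliminary

**Problem setup.** Let $U\in[0,1]^d$ and $Y\in[0,1]$. The treatment $X$ lies in $[0,1]^k$, or in $\{0,1\}$, which we count as $k=0$. Densities of these variables are taken with respect to uniform probability measures, and $|\cdot|$ is the maximum norm. Fix $B\ge1$ and $L>0$.

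**Assumption 3.1** (Model class). The law of $(X,Y,U)$ belongs to the class $\mathcal P$ defined by
$$B^{-1}\le p(x,u)\le B,\qquad \mathrm{TV}(P_{Y|x,u},P_{Y|x',u'})\le L(|x-x'|+|u-u'|).$$

The null hypothesis is $\mathbb H_0:X\perp\!\!\!\perp Y\mid U$. Lipschitz continuity in $u$ is the outcome assumption of Liu et al. The condition in $x$ restricts only the alternatives. Only the joint law matters, so $U$ may be a confounder or a mediator.

A *proxy* is a Markov kernel $K$ from $[0,1]^d$ to any measurable space. We observe independent copies of $(X,Y,W)$, where $W\sim K(U,\cdot)$ and $W\perp\!\!\!\perp(X,Y)\mid U$.

**Definition 3.2** (Smooth proxy). Let $1\le q<\infty$ and $\Lambda>0$. A proxy is *$(q,\Lambda)$-smooth* if it has a jointly measurable density $p(w|u)$ with respect to a σ-finite measure $\nu$, and
$$\Big(\int\big|p(w|u)^{1/q}-p(w|u')^{1/q}\big|^q\,d\nu(w)\Big)^{1/q}\le\Lambda|u-u'|\qquad\text{for all }u,u'.$$

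For $q=1$ this is the proxy assumption of Liu et al., with TV constant $\Lambda/2$. For $q=2$ it is Lipschitz continuity in Hellinger distance.

**Effect size and sample complexity.** Let $F$ denote conditional distribution functions of $Y$, and set
$$\Delta(P)^2=\int_0^1\mathbb E\big[F(t|X,U)-F(t|U)\big]^2dt .$$
This is the numerator of the coefficient of Azadkia & Chatterjee (2021), with Lebesgue weight. It vanishes exactly under $\mathbb H_0$.

Fix $\alpha\in(0,1/2)$. Let $N_K(\epsilon)\in[1,\infty]$ be the least sample size at which some test satisfies both of the following:

- its type-I error is at most $\alpha$ for every null law in $\mathcal P$;
- its type-II error is at most $\alpha$ for every $P\in\mathcal P$ with $\Delta(P)\ge\epsilon$.

The test may depend on $K,B,L,\epsilon$. The function $N_K$ is non-increasing.

**Notations.** Throughout,
$$\tau=2+\frac{d+k}{2},\qquad r=\min(q,d+2).$$
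Let $\mathcal D_j$ be the partition of $[0,1]^d$ into dyadic cubes of side $h=2^{-j}$. For a function $\Phi$ supported in the unit cube, $\Phi_Q(u)=\Phi((u-u_Q)/h)$, where $u_Q$ is the lower corner of $Q$.

We write $\bar{\mathbb E}$ for expectation over $(U,W)$ when $U$ is uniform. If $K$ has a density, the corresponding posterior density is $f_w(u)=p(w|u)/\int p(w|u')du'$. Unless stated otherwise, constants depend only on $d,k,q,B,L,\alpha$, and never on $K$ or $\Lambda$.

## 4 Methodology

Section 4.1 reduces the lower bound to one number per scale. Section 4.2 bounds a weighted sum of these numbers. Section 4.3 gives a test and proxies that match the bound. The longer proofs are in the appendix.

### 4.1 Identifying where the information is lost

Fix a nonzero $\Psi\in C_c^\infty((0,1)^d)$ with $\int\Psi=0$, scaled so that $\psi=\partial_1\Psi$ satisfies $|\psi|\le1$. The *information of $K$ at scale $2^{-j}$* is
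$$S_j(K)=\sum_{Q\in\mathcal D_j}\bar{\mathbb E}\,a_Q(W)^2,\qquad a_Q(w)=\bar{\mathbb E}[\psi_Q(U)\mid W=w].$$
Since $\sum_Q|a_Q|\le1$, we have $S_j\le1$.

Call a null law $P_0\in\mathcal P$ *regular* if $p_0(x,u)$ is Lipschitz, $Y$ has a conditional density $p_0(y|u)\ge b_0>0$, and $u\mapsto P_{Y|u}$ is $(L/2)$-Lipschitz in TV. The uniform law is regular.

**Theorem 4.1** (Lower bound for an arbitrary proxy). *There are $c_0,c>0$ and $j_0$ such that, for every proxy $K$ and every $j\ge j_0$,*
$$N_K(c_02^{-j})\ge\frac{c\,2^{j\tau}}{S_j(K)} .$$
*The bound persists if the null is a single known regular law $P_0$, with constants that also depend on $P_0$.*

*Remark 4.2.* The alternatives in the proof share with $P_0$ the laws of $(X,U,W)$, of $(Y,U,W)$ and of $(X,Y)$. Hence they inherit every rank, invertibility or completeness condition on $(X,U,W)$ that $P_0$ satisfies. They also have the same population tables $P(Y|X)$ and $P(W|X)$, on which the linearity test is based.

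### 4.2 Bounding the information of a smooth proxy

**Theorem 4.3** (Information budget). *Every $(q,\Lambda)$-smooth proxy satisfies*
$$\sum_{j\ge0}2^{jr}S_j(K)\le C(1+\Lambda)^r .$$

For $q=1$, the mechanism is as follows. A posterior concentrated at scale $h$ has variation of order $1/h$, while TV smoothness bounds the average variation of the posterior. Such posteriors therefore have probability $O(h)$, and all scales draw on the same average.

**Theorem 4.4** (Lower bound for all smooth proxies). *There is $\epsilon_0>0$ such that every $(q,\Lambda)$-smooth proxy satisfies*
$$\int_0^{\epsilon_0}\frac{d\epsilon}{\epsilon^{\tau+r+1}N_K(\epsilon)}\le C(1+\Lambda)^r .$$
*Moreover, $\epsilon^{\tau+r}N_K(\epsilon)\to\infty$ as $\epsilon\to0$.*

*Proof.* Put $\epsilon_0=c_02^{-j_0}$. For $j\ge j_0$ and $c_02^{-j-1}<\epsilon\le c_02^{-j}$, monotonicity and Theorem 4.1 give
$$\frac1{\epsilon^{\tau+r}N_K(\epsilon)}\le C\,2^{jr}S_j(K).$$
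Integrate against $d\epsilon/\epsilon$ and apply Theorem 4.3. The terms of a convergent series tend to zero, which gives the last claim. ∎

### 4.3 Hypothesis test with matching sample complexity

The test needs unbiased but noisy versions of the bin indicators of $U$.

**Definition 4.5.** A proxy *resolves scale $h=2^{-j}$ with efficiency $\iota\in(0,1]$* if there are bounded functions $z_Q(W)$, $Q\in\mathcal D_j$, with the following properties.

- (a) The function $\lambda_Q(u)=\mathbb E[z_Q|U=u]$ takes values in $[0,1]$, vanishes at distance more than $h$ from $Q$, and satisfies $\int\lambda_Q\ge2^{-d}h^d$.
- (b) $\mathbb E[z_Qz_{Q'}|U=u]=0$ whenever $Q\ne Q'$.
- (c) $\int\mathbb E[z_Q^2|U=u]\,du\le h^d/\iota$.

Partition the range of $X$ into $R$ cells $I$: dyadic cubes of side $h$, or the two points when $k=0$. Put $M=h^{-d}$ and $D=MR$. Represent $y$ by $\varphi(y)=\mathbf 1\{y\le\cdot\}\in L^2[0,1]$, and define
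$$A_{QI}=D\,\mathbb E[z_Q\mathbf 1_I(X)\varphi(Y)],\qquad b_{QI}=D\,\mathbb E[z_Q\mathbf 1_I(X)],$$
$$A_Q=M\,\mathbb E[z_Q\varphi(Y)],\qquad b_Q=M\,\mathbb E z_Q,\qquad \Theta_{QI}=b_QA_{QI}-b_{QI}A_Q .$$

Split the data into four equal groups. Form $\hat\Theta$ by estimating $(A_{QI},b_{QI})$ with sample means in the first group and $(A_Q,b_Q)$ with sample means in the second. Form $\hat\Theta'$ in the same way from the other two groups. Reject $\mathbb H_0$ when
$$T=\sum_{Q,I}\langle\hat\Theta_{QI},\hat\Theta'_{QI}\rangle>2C_1Dh^2,$$
where $C_1$ is the constant in (5) below.

**Theorem 4.6** (Level and power). *Let $d\le k+4$. There are constants $C_0,C$ such that, whenever $K$ resolves scale $h$ with efficiency $\iota$, this test achieves*
$$N_K(C_0h)\le C\,h^{-\tau}/\iota .$$

For $W=U$, the indicators $z_Q=\mathbf 1\{U\in Q\}$ have efficiency one. Together with Theorem 4.1, this shows that **observing $U$ has sample complexity of order $\epsilon^{-\tau}$** when $d\le k+4$.

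Call a proxy *complete* if, for each law in $\mathcal P$ and each integrable $g$, $\mathbb E[g(U)|W]=0$ implies $g(U)=0$ almost surely.

**Proposition 4.7** (Spending the budget). *Let $\Lambda>0$, and let $\iota_j>0$ satisfy $\sum_j2^{jr}\iota_j<\infty$. Some complete $(q,\Lambda)$-smooth proxy resolves scale $2^{-j}$ with efficiency $\iota_j$ for all large $j$. If $q\le d+2$, it can be taken of the form $W=U+E$, with independent noise whose density is $C^\infty$ and has an integrable gradient.*

For $d=1$ and $q\le3$, these proxies satisfy the additive-noise conditions that Liu et al. give as sufficient for TV smoothness.

**Theorem 4.8** (Integral test). *Let $d\le k+4$, $q\ge1$ and $\Lambda>0$. For a non-increasing function $N:(0,1]\to(0,\infty)$, the following are equivalent.*

1. *Some $(q,\Lambda)$-smooth proxy has $N_K(\epsilon)=O(N(\epsilon))$ as $\epsilon\to0$.*
2. *Some complete $(q,\Lambda)$-smooth proxy, additive if $q\le d+2$, has $N_K(\epsilon)=o(N(\epsilon))$.*
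3. $\displaystyle\int_0^1\frac{d\epsilon}{\epsilon^{\tau+r+1}N(\epsilon)}<\infty.$

*Proof.* Clearly 2 implies 1, and 1 implies 3 by Theorem 4.4.

Assume 3. For large $j$, put $t_j=2^{j\tau}/N(2C_02^{-j})$. Comparing with the integral over $[2C_02^{-j},4C_02^{-j}]$ shows that $\sum_j2^{jr}t_j<\infty$. Choose $\omega_j\to\infty$ so slowly that $\sum_j2^{jr}\omega_jt_j<\infty$, and apply Proposition 4.7 with $\iota_j=\omega_jt_j$.

For large $j$ and $C_02^{-j}\le\epsilon<2C_02^{-j}$, Theorem 4.6 gives
$$N_K(\epsilon)\le C\,N(2C_02^{-j})/\omega_j\le C\,N(\epsilon)/\omega_j .\qquad∎$$

Thus $\epsilon^{-\tau-r}\log^{\gamma}(1/\epsilon)$ is achievable exactly when $\gamma>1$. No smooth proxy is asymptotically best: applying the theorem to any finite $N_K$ produces a proxy that beats it by an unbounded factor. Table 1 lists the exponents for scalar $U$.

**Table 1:** Critical exponent of $1/\epsilon$ in the sample complexity, for $d=1$.

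| Information on $U$ | Binary $X$ | Scalar continuous $X$ |
|---|---|---|
| $U$ observed | $5/2$ | $3$ |
| TV-Lipschitz proxies ($q=1$) | $7/2$ | $4$ |
| Hellinger-Lipschitz proxies ($q=2$) | $9/2$ | $5$ |
| Proxies of any order $q\ge3$ | $11/2$ | $6$ |

If the proxy may be tuned to a single effect size, the logarithms disappear.

**Corollary 4.9** (One effect size). *Let $d\le k+4$, $q\le d+2$ and $\Lambda\ge1$. For all $\epsilon$ below a constant, and with constants independent of $\Lambda$,*
$$\inf_{K\ (q,\Lambda)\text{-smooth}}N_K(\epsilon)\asymp\epsilon^{-\tau}\max\{1,(\Lambda\epsilon)^{-q}\}.$$

TV distance is subadditive over products, so $m$ conditionally independent $(1,\Lambda)$-smooth proxies form one $(1,m\Lambda)$-smooth proxy. Matching the order of the observed-$U$ benchmark therefore requires $m\gtrsim1/(\Lambda\epsilon)$ of them.

The method also covers proxies with no smoothness. Call $K$ *square-integrable* if it has a density and $\bar{\mathbb E}\|f_W\|_2^2<\infty$. This is a Hilbert–Schmidt condition, of the kind that Miao et al. (2018) impose on a pair of proxies.

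**Corollary 4.10** (Square-integrable proxies). *Let $d\le k+4$ and let $N:(0,1]\to(0,\infty)$ be non-increasing. Some square-integrable proxy has $N_K=O(N)$ as $\epsilon\to0$ if and only if $\int_0^1\epsilon^{-\tau-d-1}N(\epsilon)^{-1}d\epsilon<\infty$.*

## 5 Conclusion

The smoothness that justifies discretizing a proxy also limits its power. In our model, with $d\le k+4$, every TV-Lipschitz proxy needs more than order $1/\epsilon$ times the sample size needed with $U$ observed. An integral test determines exactly how much more.

**Limitation and future work.** The lower bounds remain valid for larger models, including those with an unknown proxy mechanism or an edge $W\to Y$. The matching upper bounds use a known mechanism, known $B$ and $L$, and no such edge. They describe the best proxies in each class, and a proxy met in practice may be much worse. For $d>k+4$ we prove only the lower bounds.

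# Appendix

## A Lower bound for an arbitrary proxy

We use two facts about a centered Gaussian vector $G$.

- Šidák (1967): $\Pr(\max_i|G_i|\le t)\ge\prod_i\Pr(|G_i|\le t)$.
- Anderson (1955): $\Pr(G+v\in\mathcal C)\le\Pr(G\in\mathcal C)$ for every vector $v$ and every convex set $\mathcal C$ symmetric about zero.

**Lemma A.1.** *Let $\mathcal V\subset\mathbb R^D$ be a subspace of dimension at least $D/2$. There is a random vector $\xi\in\mathcal V\cap[-2,2]^D$ such that*
$$\mathbb E e^{\langle v,\xi\rangle}\le e^{\|v\|_2^2/2}\quad\text{for all }v,\qquad \Pr(\|\xi\|_2^2<D/8)\le e^{-D/10}.$$

*Proof.* Let $G$ be standard Gaussian in $\mathcal V$, and let $\xi$ be $G$ conditioned on $\mathcal C=[-2,2]^D$. For $v\in\mathcal V$, Anderson's inequality gives
$$\mathbb E[e^{\langle v,G\rangle}\mathbf 1_{\mathcal C}(G)]=e^{\|v\|_2^2/2}\Pr(G+v\in\mathcal C)\le e^{\|v\|_2^2/2}\Pr(G\in\mathcal C).$$
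For general $v$, project onto $\mathcal V$.

Each coordinate of $G$ has variance at most one, so Šidák's inequality gives $\Pr(G\in\mathcal C)\ge0.954^D\ge e^{-0.05D}$. By Markov's inequality,
$$\Pr(\|G\|_2^2<D/8)\le e^{3D/16}\,\mathbb Ee^{-\frac32\|G\|_2^2}\le e^{3D/16}4^{-D/4}\le e^{-0.15D}.$$
Dividing gives the second claim. ∎

**Proof of Theorem 4.1.** Fix a regular $P_0$, taking the uniform law for the first assertion. Let $h=2^{-j}$ and, in this proof, $D=h^{-d-k}$.

*Step 1: the alternatives.* For $k\ge1$, fix a nonzero $\phi\in C_c^\infty((0,1)^k)$ with mean zero and $|\phi|\le1$. Let $\phi_I$ be its copies on the dyadic cubes $I$ of side $h$. For $k=0$, use the single function $\phi_I(x)=2x-1$.

The $D$ products $\phi_I\psi_Q$ have disjoint supports, and each has squared $L^2$ norm $c/D$. Put $\eta(y)=\operatorname{sign}(1/2-y)$ and $\rho=c_1h$. For $\xi\in[-2,2]^D$, define
$$\theta_\xi(x,u)=\sum_{I,Q}\xi_{IQ}\phi_I(x)\psi_Q(u),\qquad p_\xi(x,y,u)=p_0(x,y,u)+\rho\,\eta(y)\theta_\xi(x,u).$$
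The functions $\eta,\phi_I,\psi_Q$ all have mean zero. So the perturbation preserves the laws of $(X,U)$, $(Y,U)$ and $(X,Y)$, as claimed in Remark 4.2.

The conditional density of $Y$ changes by $\rho\eta\theta_\xi/p_0(x,u)$. The ratio $\theta_\xi/p_0$ is bounded by $2B$ and is $(C/h)$-Lipschitz. A small enough $c_1$ therefore ensures $P_\xi\in\mathcal P$ for all $\xi$ and $j$. Since $\int_0^t\eta=\min(t,1-t)$,
$$\Delta(P_\xi)^2=\frac{\rho^2}{12}\int\frac{\theta_\xi^2}{p_0(x,u)}\,dx\,du\ge c\,h^2\frac{\|\xi\|_2^2}{D}.$$
Hence $\Delta(P_\xi)\ge c_0h$ whenever $\|\xi\|_2^2\ge D/8$.

*Step 2: the observed likelihood.* Use the reference measure $dx\,dy\,\bar P(dw)$, where $\bar P$ is the law of $W$ under uniform $U$. The observed null density is
$$\bar p_0(x,y,w)=\bar{\mathbb E}[p_0(x,y,U)\mid W=w]\ge b_0/B .$$
The observed likelihood ratio is $1+\langle\xi,s\rangle$, where $s_{IQ}=\rho\,\eta(y)\phi_I(x)a_Q(w)/\bar p_0$. We have $\mathbb E_0s=0$. Since $\sum_I\|\phi_I\|_2^2\le1$, the matrix $\Gamma=\mathbb E_0ss^{\mathsf T}$ satisfies
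$$\operatorname{tr}\Gamma\le(B/b_0)\rho^2S_j(K).\tag{1}$$

*Step 3: the prior.* Let $\mathcal V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue at most $2\operatorname{tr}\Gamma/D$. Its dimension is at least $D/2$. Draw $\xi,\xi'$ independently from the law in Lemma A.1.

Let $\chi^2$ be the chi-square divergence between the resulting mixture of $n$-sample laws and the null $n$-sample law. The quantity $1+\xi^{\mathsf T}\Gamma\xi'$ is the expectation of a product of likelihood ratios, so it is nonnegative. Therefore
$$1+\chi^2=\mathbb E(1+\xi^{\mathsf T}\Gamma\xi')^n\le\mathbb Ee^{n\xi^{\mathsf T}\Gamma\xi'}\le\mathbb Ee^{n^2\|\Gamma\xi'\|_2^2/2}\le\exp\Big(\frac{8n^2(\operatorname{tr}\Gamma)^2}{D}\Big).\tag{2}$$
The last step uses $\xi'\in\mathcal V$ and $\|\xi'\|_2^2\le4D$.

Suppose a test has both errors at most $\alpha$ at separation $c_0h$. Then the mixture and the null are at TV distance at least $1-2\alpha-e^{-D/10}$. This is at least $(1-2\alpha)/2$ for $j\ge j_0$. Since $\mathrm{TV}\le\frac12\sqrt{\chi^2}$, inequality (2) forces $n\operatorname{tr}\Gamma\ge c\sqrt D$. By (1),
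$$n\ge\frac{c\sqrt D}{h^2S_j(K)}=\frac{c\,h^{-\tau}}{S_j(K)}.\qquad∎$$

## B The information budget

We first record a standard Bessel inequality.

**Lemma B.1.** *If $\Phi\in C_c^\infty((0,1)^d)$ has mean zero, then for every $F\in L^2([0,1]^d)$,*
$$\sum_{j\ge0}\sum_{Q\in\mathcal D_j}|Q|^{-1}\Big(\int\Phi_QF\Big)^2\le C_\Phi\|F\|_2^2 .$$

*Proof.* Let $F_i$ be the difference between the averages of $F$ over $\mathcal D_{i+1}$ and over $\mathcal D_i$. For $Q\in\mathcal D_j$, we have $\int\Phi_QF=\sum_{i\ge j}\int\Phi_QF_i$, because $\Phi_Q$ has mean zero.

On each cube of $\mathcal D_i$, the function $F_i$ has mean zero and $\Phi_Q$ oscillates by at most $C2^{j-i}$. Thus $|\int\Phi_QF_i|\le C2^{j-i}|Q|^{1/2}\|F_i\|_{L^2(Q)}$. By Cauchy–Schwarz,
$$|Q|^{-1}\Big(\int\Phi_QF\Big)^2\le C\sum_{i\ge j}2^{j-i}\|F_i\|_{L^2(Q)}^2 .$$
Sum over $Q$ and $j$, and use $\sum_i\|F_i\|_2^2\le\|F\|_2^2$. ∎

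We also use the Gagliardo–Nirenberg inequality on the cube (Nirenberg, 1959). If $q<p\le\infty$ and $\vartheta=d(1/q-1/p)<1$, then
$$\|g\|_p\le C\|g\|_{W^{1,q}}^{\vartheta}\|g\|_q^{1-\vartheta}.\tag{3}$$

**Lemma B.2.** *Let $f=g^q$ be a probability density, with $g\ge0$ in $W^{1,q}$, or in $BV$ if $q=1$. Put $v=1+\|\nabla g\|_q$, reading the norm as total variation if $q=1$. Then $s_j(f)=\sum_{Q\in\mathcal D_j}(\int\psi_Qf)^2$ satisfies*
$$\sum_{j\ge0}2^{jr}s_j(f)\le Cv^r.$$

*Proof.* We have $\|g\|_q=1$ and $\nabla f=qg^{q-1}\nabla g$. Integration by parts gives
$$\int\psi_Qf=-h\int\Psi_Q\,\partial_1f .\tag{4}$$

Suppose first that $q<d+2$, so that $r=q$. Since $s_j\le1$, the terms with $2^j\le v$ sum to at most $Cv^q$. It is enough to prove $s_j\le C(hv)^\gamma$ for some $\gamma>q$. The remaining terms then form a geometric series with sum at most $Cv^q$.

*Case $q<2$.* Hölder's inequality gives $\|\nabla f\|_1\le Cv$. By (4), $\sum_Q|\int\psi_Qf|\le Chv$. Thus $s_j\le C(hv)^2$.

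*Case $2\le q<d+2$.* Put $m_Q=\int_Qf$. By (4) and Hölder's inequality,
$$\Big|\int\psi_Qf\Big|\le Ch\,m_Q^{1-1/q}\|\nabla g\|_{L^q(Q)}.$$
A second use of Hölder's inequality, with $\sum_Qm_Q=1$, gives
$$s_j\le Ch^2\max_Qm_Q\sum_Qm_Q^{1-2/q}\|\nabla g\|_{L^q(Q)}^2\le C(hv)^2\max_Qm_Q .$$
Choose $\beta$ with $q-2<\beta<\min(q,d)$, and define $p$ by $d(1-q/p)=\beta$. Then (3) applies with $\vartheta=\beta/q$, and
$$m_Q\le|Q|^{1-q/p}\|g\|_p^q\le C(hv)^\beta .$$
So $\gamma=2+\beta>q$ works.

*Case $q\ge d+2$.* Now $r=d+2$. Inequality (3) with $p=\infty$ gives $\|g\|_\infty^q\le Cv^d$. Hence
$$\|\partial_1f\|_2^2\le C\|g\|_\infty^q\int g^{q-2}|\nabla g|^2\le Cv^{d+2}.$$
By (4), $2^{j(d+2)}s_j=\sum_Q|Q|^{-1}(\int\Psi_Q\partial_1f)^2$. Apply Lemma B.1 with $\Phi=\Psi$. ∎

**Proof of Theorem 4.3.** Put $g_w=f_w^{1/q}$. Definition 3.2 implies
$$\bar{\mathbb E}|g_W(u)-g_W(u')|^q\le\Lambda^q|u-u'|^q .$$
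Fix a coordinate $i$ and take $u'=u+te_i$. Integrate over those $u$ for which both points lie in the cube. Fatou's lemma along $t=1/n$ gives
$$\bar{\mathbb E}\liminf_{t\to0}t^{-q}\|g_W(\cdot+te_i)-g_W\|_q^q\le\Lambda^q .$$

We now use the difference-quotient characterization of $W^{1,q}$ and $BV$ (Leoni, 2017). Whenever this lower limit is finite, $\partial_ig_w$ exists in $L^q$, or as a finite measure if $q=1$, and the lower limit bounds $\|\partial_ig_w\|_q^q$.

So Lemma B.2 applies to almost every posterior, and the corresponding $v_W$ satisfies $\bar{\mathbb E}v_W^q\le C(1+\Lambda)^q$. Finally, $S_j(K)=\bar{\mathbb E}s_j(f_W)$ and $r\le q$, so Jensen's inequality completes the proof. ∎

## C The test and the proxies

### C.1 Proof of Theorem 4.6

*Step 1: population separation.* Let $\mu(x,u)=F(\cdot|x,u)\in L^2[0,1]$. It is $L$-Lipschitz in each argument.

By Definition 4.5(a), all $b_{QI}$ and $b_Q$ lie in $[2^{-d}/B,\,3^dB]$. The ratios $\mu_{QI}=A_{QI}/b_{QI}$ and $\mu_Q=A_Q/b_Q$ are weighted averages of $\mu$, over points with $u$ within $h$ of $Q$. Moreover,
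$$\Theta_{QI}=b_Qb_{QI}(\mu_{QI}-\mu_Q).$$
Write $\|\Theta\|^2=\sum_{Q,I}\|\Theta_{QI}\|^2$. Under $\mathbb H_0$, $\mu$ does not depend on $x$, so $\|\mu_{QI}-\mu_Q\|\le3Lh$. Thus
$$\|\Theta\|^2\le C_1Dh^2=:t.\tag{5}$$

In general, $\Delta$ is the $L^2$ distance from $\mu(X,U)$ to the functions of $U$ alone. Compare with the function equal to $\mu_Q$ on $Q$. We have $\|\mu-\mu_{QI}\|\le3Lh$ on $I\times Q$, and this cell has probability at most $B/D$. Therefore
$$\Delta\le3Lh+C\|\Theta\|/\sqrt D .$$
For a large enough $C_0$, the condition $\Delta\ge C_0h$ implies $\|\Theta\|^2\ge4t$.

*Step 2: covariance.* Let each group have size $n$, with $\bar n=n\iota\ge C'h^{-\tau}$ and $C'\ge1$. Since $d\le k+4$, we have $\tau\ge d$ and hence $\bar n\ge M$. Definition 4.5(c) gives
$$\mathbb E[z_Q^2\mathbf 1_I(X)]\le\frac B{D\iota},\qquad \mathbb Ez_Q^2\le\frac B{M\iota}.$$
It follows that $\mathbb E(|\hat b_Q|+\|\hat A_Q\|)^2\le C(1+M/\bar n)\le C$.

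The estimator $\hat\Theta$ is unbiased. Let $\Sigma$ be its covariance operator, and fix $v=(v_{QI})$. Given the second group, $\langle v,\hat\Theta\rangle$ is an average of $n$ independent copies of
$$D\sum_{Q,I}z_Q\mathbf 1_I(X)\big\langle v_{QI},\,\hat b_Q\varphi(Y)-\hat A_Q\big\rangle .$$
In its second moment, cross terms between different $I$ vanish because the cells are disjoint. Cross terms between different $Q$ vanish by Definition 4.5(b) and $W\perp\!\!\!\perp(X,Y)\mid U$. So the expected conditional variance is at most $CD\|v\|^2/\bar n$.

The conditional mean is an average of $n$ independent copies of
$$M\sum_Qz_Q\sum_I\big\langle v_{QI},\,A_{QI}-b_{QI}\varphi(Y)\big\rangle .$$
By the same orthogonality, its variance is at most
$$\frac{CM}{\bar n}\sum_Q\Big(\sum_I\|v_{QI}\|\Big)^2\le\frac{CD\|v\|^2}{\bar n}.$$
Hence $\|\Sigma\|_{\rm op}\le CD/\bar n$. The same decomposition for a single entry gives $\mathbb E\|\hat\Theta_{QI}-\Theta_{QI}\|^2\le CD/\bar n$. Thus $\operatorname{tr}\Sigma\le CD^2/\bar n$.

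*Step 3: error probabilities.* By independence, $\mathbb ET=\|\Theta\|^2$ and
$$\operatorname{Var}T=2\langle\Theta,\Sigma\Theta\rangle+\operatorname{tr}\Sigma^2\le C\Big(\frac{D\|\Theta\|^2}{\bar n}+\frac{D^3}{\bar n^2}\Big)\le\frac C{C'}\big(t\|\Theta\|^2+t^2\big).$$
The last step uses $\bar n\ge C'\sqrt D/(\sqrt2h^2)$. The rejection threshold is $2t$. By Step 1 and Chebyshev's inequality, both errors are at most $C/C'$. Choose $C'$ so that this is at most $\alpha$. ∎

### C.2 Proof of Proposition 4.7

*Additive proxies, for $q\le d+2$.* Let $E_0$ have the product density $\kappa$ on $(0,1)^d$ whose factors are proportional to $\exp(-1/(t(1-t)))$. Then $\kappa^{1/q}$ is smooth and compactly supported, and each coordinate of $E_0$ has mean $1/2$.

Choose $\sigma\ge1$ and weights $\pi_j\ge0$, $j\ge1$, with sum less than one. Put $e^{(j)}=(\sigma+3j)e_1$, and let
$$E=\begin{cases}e^{(j)}+2^{-j}E_0&\text{with probability }\pi_j,\\ \sigma E_0&\text{with the remaining probability.}\end{cases}$$
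The components give disjoint ranges for $W=U+E$, whatever the value of $U$.

For $\kappa_s=s^{-d}\kappa(\cdot/s)$, scaling gives $\|\kappa_s^{1/q}(\cdot-u)-\kappa_s^{1/q}(\cdot-u')\|_q\le C|u-u'|/s$. Summing over the disjoint components,
$$\int\big|p(w|u)^{1/q}-p(w|u')^{1/q}\big|^qdw\le C\Big(\sigma^{-q}+\sum_j\pi_j2^{jq}\Big)|u-u'|^q.\tag{6}$$
Take $\pi_j=\iota_j$ for $j\ge j_1$, and $\pi_j=0$ otherwise. For large $\sigma$ and $j_1$, the proxy is $(q,\Lambda)$-smooth. The noise density is a locally finite sum of smooth bumps. Its gradient is integrable because $\sum_j\pi_j2^j<\infty$.

For $j\ge j_1$ and $Q\in\mathcal D_j$, set
$$z_Q=\pi_j^{-1}\mathbf 1\{W-e^{(j)}\in Q\}.$$
Then $\lambda_Q(u)=\Pr(u+hE_0\in Q)$, which vanishes at distance more than $h$ from $Q$. Also $\int_Q\lambda_Q=2^{-d}h^d$ and $\int\lambda_Q\le h^d$. Distinct $z_Q$ have product zero, and $\mathbb E[z_Q^2|U=u]=\lambda_Q(u)/\pi_j$. So the efficiency is $\pi_j$. The same computation proves the upper bound in Example 1.1.

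*Randomized response, for $q>d+2$.* Let $\lambda(t)=\prod_{i=1}^d(1-|2t_i-1|)$ on the unit cube, extended by zero, and let $\lambda_Q$ be its rescaled copies. Put $\beta=\min(1/2,\Lambda/(4d))$. Define $\pi_j=\beta^{-2}2^{j(d+2)}\iota_j$ for $j\ge j_1$, with $j_1$ so large that these weights sum to less than one.

With probability $\pi_j$, the proxy reports $(j,\zeta,\zeta_0)$. Here $\zeta=(\zeta_Q)_{Q\in\mathcal D_j}$ consists of independent uniform signs, and
$$\Pr(\zeta_0=\pm1\mid j,\zeta,U=u)=\tfrac12\Big(1\pm\beta2^{-j}\sum_Q\zeta_Q\lambda_Q(u)\Big).$$
With the remaining probability, it reports a fixed symbol.

The function $\beta2^{-j}\sum_Q\zeta_Q\lambda_Q$ is $2d\beta$-Lipschitz and bounded by $1/2$. So $\log p(w|u)$ is $\Lambda$-Lipschitz in $u$. Now use
$$|a^{1/q}-b^{1/q}|\le q^{-1}\max(a,b)^{1/q}|\log a-\log b|.$$
Since $2^{1/q}/q\le1$, the proxy is $(q,\Lambda)$-smooth.

For $Q\in\mathcal D_j$, let $z_Q=\zeta_0\zeta_Q/(\pi_j\beta h)$ when scale $j$ is reported, and $z_Q=0$ otherwise. Then $\mathbb E[z_Q|U=u]=\lambda_Q(u)$ and $\int\lambda_Q=2^{-d}h^d$. Independence of the signs gives Definition 4.5(b). Finally, $\mathbb E[z_Q^2|U=u]=1/(\pi_j\beta^2h^2)=h^d/\iota_j$.

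*Completeness.* In either construction, $\mathbb E[g(U)|W]=0$ implies $\int g\,p_U\lambda_Q=0$ for all sufficiently small dyadic cubes $Q$. By Definition 4.5(a), the normalized $\lambda_Q$ recover the value of $g\,p_U$ at each of its Lebesgue points. Hence $g=0$ almost everywhere. ∎

### C.3 Proofs of the corollaries

*Corollary 4.9.* Theorem 4.3 and $S_j\le1$ give $S_j\le C\min\{1,(\Lambda2^{-j})^q\}$. The lower bound follows from Theorem 4.1.

For the upper bound, choose $j\ge1$ with $C_02^{-j}\le\epsilon<2C_02^{-j}$. Use the additive proxy with the single nonzero weight $\pi_j=c\min\{1,(\Lambda2^{-j})^q\}$. By (6), it is $(q,\Lambda)$-smooth when $c$ is a small constant and $\sigma$ a large one. Apply Theorem 4.6. ∎

*Corollary 4.10.* Lemma B.1 with $\Phi=\psi$ gives
$$\sum_j2^{jd}S_j(K)\le C\,\bar{\mathbb E}\|f_W\|_2^2 .$$
Necessity now follows as in Theorem 4.4, with $r=d$.

For sufficiency, use the additive proxy from Theorem 4.8 with $q=d$. Its weights satisfy $\sum_j\pi_j2^{jd}<\infty$. It is square-integrable because
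$$\bar{\mathbb E}\|f_W\|_2^2\le\bar{\mathbb E}\|f_W\|_\infty\le\int\sup_up(w|u)\,dw\le C\Big(1+\sum_j\pi_j2^{jd}\Big)<\infty.\qquad∎$$
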